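# ORDERING BEYOND BALANCING: A READ-ONCE SOLOVAY–KITAEV THEOREM FOR STOCHASTIC EXTRAGRADIENT ON GENERIC SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant step and a fixed order of its $n$ components, stochastic extragradient (SEG) converges to a point that depends on the order. We ask how precisely a polynomial-time algorithm can place that point. Existing methods balance sums of vectors, and the best known efficient balancing of random inputs reaches accuracy $\exp(-\Theta(\log^2 n))$. We show that noncommutativity allows far more. Fix a dimension $d\ge2$ and a step between $n^{-O(1)}$ and $O(1/n)$. Suppose that all components are Lipschitz and strongly monotone with bounded offsets, and that at least $n^{0.9}$ are independent affine maps whose Jacobians and offsets have densities bounded above and below on a common cube. With high probability, an offline polynomial-time algorithm then finds one order whose entire bias is at most
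$$\exp\Big(-\exp\big(\tfrac12\sqrt{\ln n\,\ln\ln n}\big)\Big),$$
which is eventually below $\exp(-\log^Cn)$ for every $C$. The result covers minimization, zero-sum games and multi-player games, and also holds for plain gradient steps. Its core is a Solovay–Kitaev theorem for random near-identity matrices in which no matrix is repeated or inverted. The same construction solves Gaussian number partitioning among small rotations of $\mathbb R^3$ to an accuracy that is unattainable for real numbers under a lattice assumption.

## 1 INTRODUCTION

An epoch of SEG composes $n$ maps, and the order of composition is free. We consider the finite-sum variational inequality (VI)
$$F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad z\in\mathbb R^d,\tag{1}$$
with the step on component $i$ given by
$$G_i(z)=z-\beta F_i\big(z-\alpha F_i(z)\big).\tag{2}$$
Repeating one order drives the epoch-end iterates to a fixed point. Its distance from $z^*$ is the *plateau*.

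Anonymous (2026) proposes to treat the order as a control input. For affine components with generic offsets, that paper reduces the order-dependent part of the plateau to $\widetilde O(\beta/\sqrt n)$, conditionally on an unproved property of a recursive splitter. An order-free term remains. The paper also searches for orders that cancel the whole leading bias of a single-call variant, without a guarantee on what the search attains. This leaves a basic question: on a generic problem, how small can an efficiently computable order make the whole plateau?

Better splitters offer only a limited answer. Splitting a sum into nearly equal halves is number partitioning. The differencing method of Karmarkar & Karp (1982) reaches $\exp(-\Theta(\log^2n))$ on random inputs, and $\exp(-\log^{3+\epsilon}n)$ is out of reach under a lattice assumption (Vafa & Vaikuntanathan, 2025).

**Order as a compiler.** An epoch is a product, and a product can be tuned in a way that a sum cannot. The effect of a local reordering is conjugated by neighbouring factors, and those factors can be reordered too. Put
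$$\ell_n=\exp\big(\tfrac12\sqrt{\ln n\,\ln\ln n}\big),$$
which outgrows every power of $\log n$. Assume fixed $d\ge2$, strongly monotone components of which $n^{0.9}$ are generic and affine, and $n^{-O(1)}\le\beta\le O(1/n)$ (Section 3). With high probability we compute one order for which
$$\|z^K-z^*\|\le e^{-\beta\mu nK/2}\|z^0-z^*\|+e^{-\ell_n}\tag{3}$$
for every starting point and every number $K$ of epochs (Theorem 2). The construction has three parts.

- **Difference it.** A *switch* is a pair of orderings of the same components. A bounded number of differencing rounds produces switches with a prescribed small effect, to polynomial accuracy (Lemma 2).
- **Conjugate it.** Switches at geometric scales form a programmable block. Such blocks can aim other switches by conjugation, and the two accuracies multiply (Proposition 1). Iterating gives a read-once Solovay–Kitaev theorem for random near-identity matrices under a bracket condition (Theorem 1).
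- **Steer it.** Long-range exchanges bring the end of the epoch within reach of these switches. They then cancel the remaining bias, including the order-free and higher-order terms, to accuracy $e^{-\ell_n}$.

The order is computed offline from the instance. The theorem measures the control that ordering offers, and does not give a faster way to compute $z^*$.

## 2 RELATED WORK

*Optimized orders* based on herding include GraB (Lu et al., 2022) and the SEG orders of Anonymous (2026). Their gains are polynomial in $n$, and worst-case lower bounds hold for arbitrary permutations (Rajput et al., 2022; Cha et al., 2023). In one dimension, Rajput et al. prove that a horizon-dependent sequence of permutations can converge exponentially. Here a single permutation is repeated. Reversal with anchoring (Chae et al., 2024) and step-size extrapolation (Emmanouilidis et al., 2026) remove finitely many powers of the step from the bias. Shumailov et al. (2021) steer training by reordering, and Sweeney (2026) predicts order effects from Lie brackets.

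*Differencing* was extended to random vectors by Turner et al. (2020), with accuracy $\exp(-\Omega(\log^2n/d))$. Lemma 2 adapts the pairing within grid cells used there and in Anonymous (2026).

*Solovay–Kitaev algorithms* approximate a group element by a word in given generators (Kitaev, 1997; Dawson & Nielsen, 2006), even without inverses (Bouland & Giurgica-Tiron, 2021; Bouland et al., 2026). We borrow from Kuperberg (2023) the idea of aiming small elements with recursively approximated conjugators. These algorithms obtain cancellation by repeating generators exactly, which a permutation cannot do. The new ingredient here is a recursion on ratios of two orderings, in which every component is used once.

## 3 SETUP

Fix $d\ge2$. Let $\mathcal S$ be a linear space of $d\times d$ matrices, with a rational basis, that contains $\{M:\Gamma M\text{ is symmetric}\}$ for some $\Gamma=\mathrm{diag}(\pm1)$. We assume:

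**(A1)** Each $F_i$ is $L$-Lipschitz, and $\|F_i(0)\|\le\rho$.

**(A2)** Each $F_i$ is $\mu$-strongly monotone.

**(A3)** For a known set of at least $n^{0.9}$ indices, $F_i(z)=M_iz+c_i$. The pairs $(M_i,c_i)\in\mathcal S\times\mathbb R^d$ are independent, and each has density between $1/\Lambda$ and $\Lambda$ on a fixed, known cube.

The steps are $\alpha=\theta\beta$, with $\theta\in[0,1]$ fixed, and
$$n^{-A}\le\beta\le A/n\tag{4}$$
for a constant $A\ge1$. Ordinary SEG has $\theta=1$, and plain gradient steps have $\theta=0$.

**Scope.** Symmetric Jacobians describe minimization. The choice $\Gamma=\mathrm{diag}(I,-I)$ describes zero-sum games. Matrices with symmetric diagonal blocks describe multi-player games, and all matrices describe general VIs. Components outside (A3) may be nonlinear and may be chosen after the random ones are drawn.

**Conventions.** All the parameters above, except $n$ and the steps, are constants, and $n$ is sufficiently large. The terms $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over (4). Matrix norms are operator norms. Algorithms read real inputs by their binary digits and can evaluate each $F_i$ to $b$ bits in time polynomial in $b$. Running times count bit operations (Appendix F).

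### 3.1 Switches: the object we act on

The construction is stated for general matrix groups. Let $\mathfrak h$ be a real matrix Lie algebra and $\mathfrak p\subseteq\mathfrak h$ a subspace, both with rational bases. Write $\mathfrak g=[\mathfrak h,\mathfrak h]$, $\mathfrak k=[\mathfrak p,\mathfrak p]$ and $D=\dim\mathfrak g$, where brackets of subspaces denote linear spans. Let $g$ be the exponential or a polynomial, with $g(X)=I+X+O(\|X\|^2)$ and $\log g(X)\in\mathfrak h$ for small $X\in\mathfrak p$. We assume:

**(G1)** $\mathfrak g\ne0$, $[\mathfrak g,\mathfrak g]=\mathfrak g$, and $\mathfrak g=\mathfrak k+[\mathfrak p,\mathfrak k]$.

**(G2)** There are at least $n^{0.9}$ independent parameters $\xi_i\in\mathfrak p$, each with density between $1/\Lambda$ and $\Lambda$ on a fixed cube $Q$.

After shrinking $Q$, we take its corners to be dyadic. A *letter* is an index $i$ with $\xi_i\in Q$, and its matrix is $g(\beta\xi_i)$. A *word* $W$ is a sequence of at most $n^{2/3}$ distinct letters. Its product $[W]$ is taken as written, so the rightmost letter acts first.

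A *switch* is a pair $S=(U,V)$ of words on the same letters. Its *value* is
$$\operatorname{val}S=\log\big([U]^{-1}[V]\big).$$
To *toggle* $S$ is to replace $U$ by $V$. Switches on disjoint letters concatenate as $S_1S_2=(U_1U_2,V_1V_2)$. A word $W$ is identified with the switch $(W,W)$. Write $\operatorname{Ad}(T)X=TXT^{-1}$.

**Lemma 1 (Switch calculus).** *Every word has $[W]^{\pm1}=I+o(1)$, and $\operatorname{Ad}([W])$ preserves $\mathfrak g$. Every switch has its value in $\mathfrak g$, exchanging $U$ and $V$ negates the value, and*
$$e^{\operatorname{val}(S_1S_2)}=\exp\big(\operatorname{Ad}([U_2]^{-1})\operatorname{val}S_1\big)\,e^{\operatorname{val}S_2}.\tag{5}$$

Thus $\mathfrak g$ contains every direction in which reordering can move a product.

## 4 CONTROLLING THE WHOLE PRODUCT

### 4.1 Difference it: polynomial accuracy

A *request* specifies $X\in\mathfrak g$. It is answered by a switch whose letters occur in no earlier answer. The *error* is $\|\operatorname{val}S-X\|$. Let $\nu$ be the power of two in $[\ln n,2\ln n)$.

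**Lemma 2 (Basic switches).** *Assume (G1), (G2) and (4). With probability at least $1-e^{-\sqrt n}$, a polynomial-time procedure answers every adaptive sequence of at most $n^{1/3}$ requests of the forms*
$$X\in\mathfrak g,\ \ \|X\|\le\beta^4,\qquad\text{or}\qquad X\in\mathfrak k,\ \ \|X\|\le\beta^2\nu^{-2}.$$
*Each answer has $O(1)$ letters and error at most $\beta^{10}$.*

### 4.2 Conjugate it: accuracies multiply

Fix a finite $1/10$-net $\mathcal N$ of the unit sphere of $\mathfrak g$. Let $r_j=(2/3)^jr_0$, where $r_0=o(1)$. A *dial* has one switch for each $u\in\mathcal N$ and each $0\le j\le j_*$, with value within $r_j/10$ of $r_ju$. Its switches are disjoint and have at most $n^{2/3}$ letters in total. Its *rest word* $W^0$ is their untoggled concatenation.

**Lemma 3 (Setting a dial).** *For every $X\in\mathfrak g$ with $\|X\|\le r_0$, one can find in polynomial time a set of toggles whose word $W$ satisfies*
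$$\big\|\log\big([W]^{-1}[W^0]e^X\big)\big\|\le r_{j_*+1}.$$

An *$s$-request* has $\|X\|\le\beta^4$ and requires error at most $\beta^6e^{-s}$. Lemma 2 answers these for $s_0=4\ln(1/\beta)$. Let $N(s)$ count the basic requests that our procedure spends on one $s$-request, so $N(s_0)=1$.

**Proposition 1 (Amplification).** *Let $s,s'\ge s_0$. On the event of Lemma 2, and within its budget of requests, an $(s+s')$-request can be answered at cost*
$$N(s+s')\le(D+2)N(s)+Cs'N(s'),\tag{6}$$
*where $C$ is independent of $n$, $s$ and $s'$.*

A differencing round gains $O(\log n)$ digits. One use of (6) can double the number of digits already obtained.

**Theorem 1 (Read-once Solovay–Kitaev).** *Assume (G1), (G2) and (4). With probability at least $1-e^{-\sqrt n}$, a polynomial-time algorithm finds a word $W^0$ of at most $n^{1/4+o(1)}$ letters with the following property. Given any $X\in\mathfrak g$ with $\|X\|\le\beta^4$, it finds in polynomial time a rearrangement $W$ of $W^0$ such that*
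$$\big\|[W]-[W^0]e^X\big\|\le e^{-\ell_n}.$$

### 4.3 Steer it: placing the limit of SEG

**Theorem 2 (One order places the limit).** *Let $d\ge2$ and assume (A1)–(A3) and (4). Let $z^\circ$ be a target with $\|z^\circ-z^*\|\le\beta n^{2/3}$. With probability at least $1-e^{-n^{1/4}}$, a randomized polynomial-time algorithm finds a permutation $\pi$ of all $n$ components such that SEG, run with $\pi$ in every epoch, satisfies*
$$\|z^K-z^\circ\|\le e^{-\beta\mu nK/2}\|z^0-z^\circ\|+e^{-\ell_n}\tag{7}$$
*for all $z^0$ and $K$. The target may depend on the instance. Taking $z^\circ=z^*$ gives a plateau of at most $e^{-\ell_n}$.*

The bound concerns the exact iteration, so it includes every order of the bias expansion. Some assumption beyond (A1)–(A2) is necessary. Theorem 5 of Anonymous (2026) gives affine instances on which, at small steps, SEG has plateau $\Omega(\beta)$ under every order.

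### 4.4 A separation from the commutative case

**Corollary 1 (Partitioning rotations).** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian elements of $\mathfrak{so}(3)\cong\mathbb R^3$. With probability $1-o(1)$, a randomized polynomial-time algorithm finds signs $\varepsilon_i$ and a permutation $\pi$ such that*
$$\Big\|\prod_{t=1}^n\exp\big(\varepsilon_{\pi_t}\xi_{\pi_t}/n\big)-I\Big\|\le e^{-\ell_n}.\tag{8}$$

For real numbers $\xi_i$, the same bound would give $|\sum_i\varepsilon_i\xi_i|\le2ne^{-\ell_n}$. Vafa & Vaikuntanathan (2025, Theorem 2) show that polynomial-time algorithms cannot reach even $\sqrt n\,2^{-\log^{3+\epsilon}n}$ on Gaussian inputs. Their assumption is that $2^{k^{1/2-\epsilon}}$-approximate lattice problems in dimension $k$ need worst-case time $2^{\omega(k^{1/2-\epsilon})}$. If it holds for every small $\epsilon>0$, then task (8) is tractable for rotations and intractable for numbers.

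## 5 LIMITATIONS AND CONCLUSION

Noncommutativity creates the order-dependent bias, and on generic instances it also lets an efficient algorithm cancel the whole bias beyond quasi-polynomial accuracy. The results are asymptotic in fixed dimension, and we make no claim at practical sizes. The algorithm needs the instance and the target to high precision. Assumption (A3) randomizes Jacobians as well as offsets, so it does not contain the fixed-Jacobian model of Anonymous (2026). The hardness statement concerns number partitioning, and we prove none for SEG with commuting Jacobians. Whether polynomial time can reach $\exp(-n^c)$ remains open.

## A SWITCH CALCULUS

**Proof roadmap.** Appendix B builds the basic switches. Appendix C amplifies their accuracy deterministically and proves Theorem 1. Appendix D supplies switches at larger scales and proves Theorem 2. Appendix E proves Corollary 1, and Appendix F treats finite precision.

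For small matrices, the Baker–Campbell–Hausdorff formula gives
$$\log(e^Xe^Y)=X+Y+\mathcal R(X,Y),\qquad\|\mathcal R(X,Y)\|\le C\|X\|\min\{\|Y\|,\|X+Y\|\}.\tag{9}$$
Indeed, $\mathcal R$ is an absolutely convergent sum of iterated brackets whose innermost term is $[X,Y]=[X,X+Y]$. Its derivative is $O(\|X\|+\|Y\|)$, and it lies in $\mathfrak g$ when $X,Y\in\mathfrak h$. We also use
$$\log(e^{-Y}e^{-X}e^Ye^X)=[Y,X]+O\big((\|X\|+\|Y\|)^3\big).\tag{10}$$

*Proof of Lemma 1.* A word has $[W]^{\pm1}=I+O(\beta n^{2/3})=I+o(1)$. By induction and (9), $\log[W]$ lies in $\mathfrak h$ and equals the sum of the logarithms of its letters modulo $\mathfrak g$. That sum does not depend on the order, so values lie in $\mathfrak g$. Conjugation preserves $\mathfrak g$ because it is an ideal. Exchanging $U$ and $V$ inverts $[U]^{-1}[V]$. Finally,
$$[U_1U_2]^{-1}[V_1V_2]=[U_2]^{-1}e^{\operatorname{val}S_1}[U_2]\,e^{\operatorname{val}S_2},$$
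which is (5). □

## B BASIC SWITCHES

**Normalization.** Choose a rational complement $\mathfrak m$ with $\mathfrak g=\mathfrak k\oplus\mathfrak m$. Let $\Delta$ multiply $\mathfrak k$ by $\beta^2$ and $\mathfrak m$ by $\beta^3$.

Consider a switch of bounded length, with its letter parameters as variables. Its value is analytic in $\beta$ and these variables. It has the form $\beta^2k+O(\beta^3)$, where $k\in\mathfrak k$ is a signed sum of the brackets of the inverted pairs. Hence $\Delta^{-1}\operatorname{val}S$ is analytic at $\beta=0$. Denote its value there by $v(S)$.

Let $\sigma(S)$ be the sum of the letter parameters. Since $\operatorname{Ad}([U]^{\pm1})=I\pm\beta[\sigma(S),\cdot\,]+O(\beta^2)$, the maps $\Delta^{-1}\operatorname{Ad}([U]^{\pm1})\Delta$ are also analytic at $\beta=0$. Their values there are $I\pm N_{\sigma(S)}$, where
$$N_\sigma(k+m)=\operatorname{proj}_{\mathfrak m}[\sigma,k]\qquad(k\in\mathfrak k,\ m\in\mathfrak m).$$
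Note that $N_\sigma$ vanishes on $\mathfrak m$ and $N_\sigma^2=0$. The remainder (9) contributes $O(\beta^4)$ to (5), so
$$v(S_1S_2)=(I-N_{\sigma(S_2)})v(S_1)+v(S_2).\tag{11}$$

**Lemma 4 (Seed).** *There are a switch of bounded length and dyadic parameters in the interior of $Q$ at which $v=0$ and the derivative of $v$ maps onto $\mathfrak g$.*

*Proof.* In this proof, a copy of a switch uses new letters with the same parameter values.

The interior of $Q$ spans $\mathfrak p$. Hence $\mathfrak k$ has a basis of brackets $[E_l,\omega_l]$, with $E_l$ a coordinate vector and $\omega_l$ a dyadic interior point. Fix a dyadic interior point $\zeta$. For each $l$, take a two-letter swap with parameters $\zeta,\omega_l$, and a copy with its two words exchanged. Let $S_a$ be the concatenation of all these switches. By (10) and (11), $v(S_a)\in\mathfrak m$, and the image $\mathcal V$ of its derivative projects onto $\mathfrak k$.

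Choose dyadic interior points $\chi_1,\dots,\chi_p$ such that the vectors $\sigma(S_a)+\chi_j$ span $\mathfrak p$. Form $S_b$ from $p+1$ copies of $S_a$, separated by single letters with parameters $\chi_1,\dots,\chi_p$. Let $\sigma_j$ be the sum of the parameters to the right of copy $j$.

Varying copy $j$ does not change the contribution to (11) of the copies on its left, because their values lie in $\mathfrak m$. So the image of the derivative of $v(S_b)$ contains $(I-N_{\sigma_j})y$ for every $j$ and every $y\in\mathcal V$. Consecutive differences give $N_{\sigma(S_a)+\chi_j}\mathcal V$. These spaces span $\operatorname{proj}_{\mathfrak m}[\mathfrak p,\mathfrak k]$, which is $\mathfrak m$ by (G1). The rightmost copy contributes $\mathcal V$. The derivative is therefore onto, and $v(S_b)\in\mathfrak m$.

Finally, append a copy of $S_b$ with its two words exchanged. By (11), the resulting $v$ is zero. Its derivative in the parameters of the left half is still onto, because $I-N_\sigma$ is invertible. □

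Choose $D$ scalar parameters of the seed whose Jacobian $J:\mathbb R^D\to\mathfrak g$ is invertible. Call them the *free vector* $x$. Put
$$\phi_S=(\Delta J)^{-1}\operatorname{val}S,\qquad\mathcal A_S=(\Delta J)^{-1}\operatorname{Ad}([U])\Delta J,\qquad|X|=\|(\Delta J)^{-1}X\|_\infty.$$
For switches of bounded length, $\phi_S$, $\mathcal A_S^{\pm1}$ and their first two parameter derivatives are $O(1)$. Also $\|X\|=O(\beta^2|X|)$ and $|X|=O(\beta^{-3}\|X\|)$. Thus (9) gives
$$|\log(e^Xe^Y)|\le2|X+Y|\qquad\text{when }|X|,|Y|=O(1).\tag{12}$$

*Proof of Lemma 2.* Let $w$ be the power of two in $[n^{1/(8D)},2n^{1/(8D)})$. Put $h_k=\nu^{-1}w^{-k}$ and $k_*=\lceil64AD\rceil$, so that $h_{k_*}\le\beta^8/\nu$.

We expose the parameters gradually. For each $k\le k_*$ we build a pool of $n_k\ge n^{0.9-o(1)}$ disjoint switches of bounded length with two properties.

1. Only the free vector of each switch is unexposed. Given everything exposed, these vectors are independent. Each lies in a known cube of side $h_k$, on which its density varies by a factor of at most $\Lambda^{2D}$.
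2. On that cube, the derivative of $\phi_S$ in $x$ is $I+o(1)$. At its centre, $\phi_S=o(h_k)$.

We will only expose the exact values of coordinates or the boxes containing them, and all decisions will use exposed data. Conditioning then restricts each original product density to a box or a slice. This preserves property 1.

*The first pool.* Divide the random indices into groups of the seed's size. Keep a group if its free coordinates lie within $h_0/2$ of the seed values and its other coordinates lie within $\nu^{-2}$. This has probability at least $\nu^{-O(1)}$, independently across groups. By Chernoff's inequality, at least $n^{0.9-o(1)}$ groups survive. Expose their non-free coordinates. Lemma 4 gives derivative $I+O(\nu^{-1})$ and central value $O(\nu^{-2}+\beta)=o(h_0)$.

*Filling the cells.* Consider pool $k$. By property 2 and the contraction principle, $\phi_S$ is injective on its cube and its image contains
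$$\mathcal Y_k=[-h_k/4,h_k/4]^D.$$
Its density on $\mathcal Y_k$ is $\Theta(h_k^{-D})$. Divide $\mathcal Y_k$ into cells of side $h_{k+1}/\nu$.

Designate a third of the pool as the *reserve* and a third as *partners*, and expose both completely. By Chernoff's inequality, every cell receives $\Omega(n_k(\nu w)^{-D})$ values from each group. This number exceeds $n^{3/4}$, because $w^D=O(n^{1/8})$.

*Matching.* Take $\lfloor n_k\nu^{-D-1}\rfloor$ of the remaining switches. For each such $S$, expose only which of the $w^D$ subcubes of side $h_{k+1}$ contains $x$. Let $x'$ be the centre of that subcube, and put
$$y_S=-\mathcal A_S(x')\phi_S(x').$$
Keep $S$ if $y_S\in\mathcal Y_k$. This holds whenever $x$ is within a small constant multiple of $h_k$ of the old centre, so it has probability $\Omega(1)$.

On the old cube, the derivative of $\mathcal A_S\phi_S$ is within $o(1)$ of the central value of $\mathcal A_S$, whose inverse is bounded. Distinct subcube centres therefore give points $y_S$ at distance $\Omega(h_{k+1})$. At most one of these lies in any cell, so a given cell contains $y_S$ with probability $O(w^{-D})$.

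By Chernoff's inequality, a constant fraction of these switches is kept, and each cell receives $O(n_k\nu^{-D-1}w^{-D})$ of them. That is fewer than its partners. Give each kept $S$ its own partner $P$ from the same cell. The switches $PS$, with the free vector of $S$, form pool $k+1$.

*The invariant.* At $x'$ we have $\mathcal A_S^{-1}\phi_P+\phi_S=O(h_{k+1}/\nu)$. By (5) and (12), $\phi_{PS}(x')=o(h_{k+1})$. Throughout the subcube,
$$\phi_{PS}=\mathcal A_S^{-1}\phi_P+\phi_S+(\Delta J)^{-1}\mathcal R.$$
The first term has derivative $O(\|\phi_P\|)=o(1)$. The arguments of $\mathcal R$ and their derivatives are $O(\beta^2)$, so the last term has derivative $O(\beta)$. This proves property 2.

We used polynomially many Chernoff bounds, each failing with probability at most $e^{-n^{0.7}}$. All of them hold with probability at least $1-e^{-\sqrt n}$.

*Answering a request.* Both kinds of request have $|X|=O(\nu^{-2})=O(h_0/\nu)$. Start with the empty switch $S$, and let $R=\log(e^Xe^{-\operatorname{val}S})$.

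Suppose that $|R|=O(h_k/\nu)$. Then $\mathcal A_S(\Delta J)^{-1}R\in\mathcal Y_k$. Take an unused reserve switch $P$ of pool $k$ from its cell, and replace $S$ by $PS$. By (5) and (12), the new residual has $|R|=O(h_{k+1}/\nu)$.

After $k_*=O(1)$ rounds the error is $O(\beta^2h_{k_*}/\nu)\le\beta^{10}$. Each request takes one switch from each reserve, so $n^{1/3}$ requests cannot empty a cell. □

## C AMPLIFICATION: PROOF OF THEOREM 1

*Proof of Lemma 3.* Start from $W=W^0$ and let $R=\log([W]^{-1}[W^0]e^X)\in\mathfrak g$. We maintain $\|R\|\le r_j$ before stage $j$.

If $\|R\|\le r_{j+1}$, do nothing. Otherwise choose $u\in\mathcal N$ within $1/10$ of $R/\|R\|$ and toggle switch $(j,u)$. This multiplies $[W]$ on the right by $e^\kappa$, where $\kappa$ is the value of the switch conjugated by a matrix $I+o(1)$. By (9), the new residual has norm at most
$$\|R-r_ju\|+\|r_ju-\kappa\|+o(r_j)\le\big(\tfrac13+\tfrac1{10}+\tfrac1{10}+o(1)\big)r_j\le r_{j+1}.\qquad\square$$

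*Proof of Proposition 1.* Put
$$\eta=\beta^6e^{-s},\qquad\eta'=\beta^6e^{-s'},\qquad\tau=\eta\beta^{-5}.$$
Then $\eta,\eta'\le\beta^{10}$ and $\tau\le\beta^5$. Since $[\mathfrak g,\mathfrak g]=\mathfrak g$, there are fixed $Y_l,Z_l\in\mathfrak g$ such that $[Z_1,Y_1],\dots,[Z_D,Y_D]$ is a basis of $\mathfrak g$. Let $B:\mathbb R^D\to\mathfrak g$ have these columns.

*Layout.* Using $O(s')$ requests of accuracy $s'$, build $D+1$ dials $W_0,\dots,W_D$ with range $\beta^4$ and final accuracy $10\eta'$. The answer to a request $X$ will be
$$S=S_0W_0\,S_1W_1\cdots S_DW_D\,S_*.$$
Each dial has the same setting in both words of $S$. The $D+2$ switches $S_0,\dots,S_D,S_*$ come from $s$-requests, and their values are denoted by $\kappa_0,\dots,\kappa_D,\kappa_*$.

Let $T_l$ be the product, in the first word of $S$, of everything to the right of $S_l$. Let $T_l^0$ be that product when all dials are at rest. By (5),
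$$e^{\operatorname{val}S}=\Big(\prod_{l=0}^D\exp\big(\operatorname{Ad}(T_l^{-1})\kappa_l\big)\Big)e^{\kappa_*}.\tag{13}$$
Write $\tilde\kappa_l=\operatorname{Ad}((T_l^0)^{-1})\kappa_l$.

*Requests.* Request $S_*$ with target $X$. Then $R=\log(e^Xe^{-\kappa_*})$ has norm $O(\eta)$. For $1\le l\le D$, request $S_l$ with target $\tau Y_l$. This gives $\tilde\kappa_l=\tau(Y_l+o(1))$. Now $T_0^0$ is known, and we request $S_0$ with target
$$\operatorname{Ad}(T_0^0)\log\big(e^Re^{-\tilde\kappa_D}\cdots e^{-\tilde\kappa_1}\big).$$
The last $D+1$ targets lie in $\mathfrak g$ and have norm $O(\tau)\le\beta^4$, so they are admissible.

*Aiming.* For $t\in\mathbb R^D$, define
$$\Psi(t)=\log\Big(e^{\tilde\kappa_0}\prod_{l=1}^D\exp\big(\operatorname{Ad}(e^{t_lZ_l})\tilde\kappa_l\big)\Big)\in\mathfrak g.$$
The choice of $S_0$ gives $\Psi(0)=R+O(\eta)$. On the ball $\|t\|\le\beta^4$, the derivative of $\Psi$ is $\tau(B+o(1))$. Hence
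$$t\mapsto t-(\tau B)^{-1}\big(\Psi(t)-R\big)$$
is a $\frac12$-contraction on that ball. It moves $0$ by $O(\eta/\tau)=O(\beta^5)$, so it maps the ball into itself. After $O(s')$ iterations from $0$, we obtain $t$ with
$$\|t\|=O(\beta^5),\qquad\|\Psi(t)-R\|\le\tau\eta'.$$

*Setting the dials.* Put $t_0Z_0=0$. For $l=D,D-1,\dots,0$, we arrange that
$$T_l=T_l^0e^{-t_lZ_l}\big(I+O(\eta')\big).\tag{14}$$
Write $T_l=[W_l]P_l$. The product $P_l$ is already fixed at this point. It comes from a rearrangement of the word defining its rest value $P_l^0$. It differs from $P_l^0$ by $O(\beta^5)$, by (14) at $l+1$ when $l<D$, and $P_D=P_D^0$. Lemma 1 and (9) give
$$X_l=\log\big(P_l^0e^{-t_lZ_l}P_l^{-1}\big)\in\mathfrak g,\qquad\|X_l\|=O(\beta^5)\le\beta^4.$$
Setting dial $l$ to $X_l$ by Lemma 3 yields (14).

Each $\kappa_l$ has norm $O(\tau)$. The error in (14) therefore changes its factor in (13) by only $O(\tau\eta')$, and $\kappa_*$ is not conjugated at all. It follows that
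$$e^{\operatorname{val}S}=e^{\Psi(t)}e^{\kappa_*}+O(\tau\eta')=e^X+O(\tau\eta').$$
The error is $O(\beta^7e^{-s-s'})\le\beta^6e^{-s-s'}$. Only Lemma 1 was used to control the words involved, so the constants do not depend on the depth of the recursion. □

*Proof of Theorem 1.* Apply (6) to the pairs $(js,s)$ for $1\le j<m$. This gives
$$N(ms)\le C_1^m\,s\,N(s)$$
for a constant $C_1$. Repeating $k$ times from $s_0$ gives
$$\ln N(m^ks_0)\le km\ln C_1+k\ln s_0+\tfrac12k^2\ln m.$$
Choose $m=\lceil\sqrt{\ln n}\rceil$ and $k=\lceil\ln\ell_n/\ln m\rceil$. Then
$$k\sim\sqrt{\ln n/\ln\ln n},\qquad\ln m\sim\tfrac12\ln\ln n,\qquad s_0=O(\ln n).$$
The first two terms are $o(\ln n)$, and the third is $(\frac14+o(1))\ln n$. Since $m^ks_0\ge\ell_n$, one $\ell_n$-request costs at most $n^{1/4+o(1)}$ basic requests.

A dial of range $\beta^4$ and accuracy $10\beta^6e^{-\ell_n}$ needs $O(\ell_n)=n^{o(1)}$ such requests. The total is within the budget of Lemma 2 and uses at most $n^{1/4+o(1)}$ letters. Lemma 3 completes the proof. □

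## D STEERING THE EPOCH: PROOF OF THEOREM 2

### D.1 Switches at larger scales

Divide $Q$ into *bins* of side $\nu^{-3}$. By Chernoff's inequality, every bin contains at least $n^{0.9-o(1)}$ letters, except with probability $e^{-\sqrt n}$. We work on this event and that of Lemma 2.

**Lemma 5 (All scales).** *Any $O(\ell_n)$ requests $X\in\mathfrak k$ with $\beta^5e^{-\ell_n}\le\|X\|\le\beta^2n^{6/5}$ can be answered with errors $o(\|X\|)$, using at most $n^{2/3}$ letters in total.*

*Proof.* If $\|X\|\le\beta^4$, make an $\ell_n$-request. If $\beta^4<\|X\|\le\beta^2\nu^{-2}$, use Lemma 2.

Otherwise put $m=\lceil\nu\sqrt{\|X\|}/\beta\rceil\le n^{0.6+o(1)}$. Then $X/(\beta m)^2$ has norm between $\nu^{-2}/4$ and $\nu^{-2}$. Using the basis from Lemma 4, write
$$\frac{X}{(\beta m)^2}=\sum_l\big([\zeta+x_lE_l,\omega_l]+[\omega_l,\zeta]\big),\qquad x_l=O(\nu^{-2}).$$
Every argument of these brackets lies in $Q$.

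A block of $m$ unused letters from the bin of $\xi$ has logarithm $\beta m(\xi+O(\nu^{-3}+\beta m))$. By (10), swapping two such blocks realizes the corresponding bracket, multiplied by $(\beta m)^2$. Concatenate one block swap for each bracket in the sum. By (5) and (9), the value is
$$X+O\big((\beta m)^2(\nu^{-3}+\beta m)\big)=X+o(\|X\|).$$
All requests together use at most $n^{0.6+o(1)}$ letters, so no bin is exhausted. □

### D.2 The affine group

For a component in (A3), put
$$\xi_i=-\begin{pmatrix}M_i&c_i\\0&0\end{pmatrix},\qquad g(X)=I+X+\theta X^2.$$
Then $g(\beta\xi_i)$ maps $(z,1)$ to $(G_i(z),1)$. Let $\mathfrak h=\mathfrak{gl}_d\ltimes\mathbb R^d$ consist of the matrices with last row zero, and let $\mathfrak p=\mathcal S\times\mathbb R^d$. Since $\mathfrak h$ is closed under products, $\log g(X)\in\mathfrak h$. Assumption (A3) gives (G2).

Here $\mathfrak g=\mathfrak{sl}_d\ltimes\mathbb R^d$, which equals its own derived algebra for $d\ge2$. Because $I\in\mathcal S$, the space $\mathfrak k$ contains all translation generators.

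For $a\ne b$, let $E_{ab}$ be the matrix unit, put $\gamma=\Gamma_{aa}\Gamma_{bb}$, and put $H^\pm=E_{ab}\pm\gamma E_{ba}$. Both $E_{aa}$ and $H^+$ lie in $\mathcal S$, and
$$[E_{aa},H^\pm]=H^\mp,\qquad[H^-,H^+]=2\gamma(E_{aa}-E_{bb}).$$
Thus $\mathfrak k+[\mathfrak p,\mathfrak k]$ contains $\mathfrak{sl}_d$, and (G1) holds.

### D.3 Estimates for arbitrary components

Write $G_i(z)=z-\beta\widehat F_i(z)$. For $u=z-z'$, the difference of the two extrapolated points is within $\alpha L\|u\|$ of $u$. By (A1)–(A2), $\widehat F_i$ is therefore $2L$-Lipschitz and $(\mu-O(\beta))$-strongly monotone. For large $n$,
$$\operatorname{Lip}(G_i)\le1-\beta\mu/2,\qquad\operatorname{Lip}(G_i-\mathrm{Id})\le2\beta L.\tag{15}$$

Put $b_i=F_i(z^\circ)$. Since $\|z^*\|\le\rho/\mu$, we have $z^\circ=O(1)$ and $b_i=O(1)$. Also
$$\Big\|\sum_ib_i\Big\|\le nL\|z^\circ-z^*\|=O(\beta n^{5/3})=O(n^{2/3}).$$

Run one epoch from $z^\circ$. Denote its iterates by $z_t$ and its final displacement by $e=z_n-z^\circ$. Suppose that every prefix sum of the $b_i$ along the order has norm at most $H$, where $H\ge1$. We have $\widehat F_i(z)=b_i+O(\|z-z^\circ\|+\beta)$. Summing the steps and applying the discrete Grönwall inequality with $\beta n\le A$ gives
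$$\max_t\|z_t-z^\circ\|=O(\beta H),\qquad\|e\|=O(\beta^2n^{5/3}+\beta^2nH).\tag{16}$$

### D.4 Construction of the order

**Initial order.** Let $r_j=(2/3)^j\beta^2n^{6/5}$, and fix a $1/10$-net of the unit sphere of $\mathbb R^d$. For each net vector $u$ and each $r_j\ge\beta^5e^{-\ell_n}$, use Lemma 5 to request the generator of translation by $r_ju$. Place these switches, untoggled, at the end of the epoch. Put all other components before them in uniformly random order, and call this part the *body*.

Hoeffding's and Chernoff's inequalities for sampling without replacement give two facts, except with probability $e^{-\Omega(n^{1/3})}$.

- Every prefix sum of the $b_i$ is $O(n^{2/3})$.
- Every bin has at least $n^{0.7}$ letters among the first $\lceil n^{0.85}\rceil$ positions of the body, and at least that many among the last $\lceil n^{0.85}\rceil$.

Call these positions *early* and *late*. By (16), $\|e\|=O(\beta^2n^{5/3})$.

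**Long-range exchanges.** We exchange early and late letters, moving each letter at most once. While fewer than $n^{0.7}$ exchanges have been made, every bin is available at both ends and all prefix sums are $O(n^{0.7})$. By (16), all iterates then stay within $O(\beta n^{0.7})$ of $z^\circ$.

Let $(M_0,c_0)$ correspond to the centre of $Q$. Fix $\varrho>0$ such that $(M_0,c_0+\varrho u)$ corresponds to an interior point for every unit $u$. Take $u=e/\|e\|$. Exchange an early letter $i$ from the bin of $(M_0,c_0+\varrho u)$ with a late letter $j$ from the bin of $(M_0,c_0)$.

Let $z,z'$ be the old iterates just before these two positions. After the early position, the trajectory has changed by
$$v=G_j(z)-G_i(z)=\beta(\varrho u+o(1)).$$
Let $v'$ be the change just before the late position. At least $n/2$ unchanged steps lie between the two positions. So (15) and $\beta n\le A$ give, for a constant $c>0$,
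$$\langle v'-v,v\rangle\le-c\beta n\|v\|^2,\qquad\|v'-v\|\le2L\beta n\|v\|.\tag{17}$$
After the late position, the change is
$$G_i(z'+v')-G_j(z')=v'-v+O\big(\beta\|v'\|+\beta\|z'-z\|\big)=v'-v+O(\beta^2n^{0.7}).$$
The remaining $O(n^{0.85})$ steps alter this vector by a relative $o(1)$. Hence $e$ changes by $\delta=v'-v+o(\beta^2n)$. By (17), for a constant $c'>0$,
$$\langle\delta,u\rangle\le-c'\beta^2n,\qquad\|\delta\|=O(\beta^2n).$$

Now use
$$\|e+\delta\|\le\|e\|+\langle\delta,u\rangle+\frac{\|\delta\|^2}{2\|e\|}.$$
While $\|e\|$ exceeds a sufficiently large constant times $\beta^2n$, each exchange lowers it by at least $c'\beta^2n/2$. We reach $\|e\|=O(\beta^2n)\le r_0$ after $O(n^{2/3})$ exchanges, which is fewer than $n^{0.7}$.

**Fine correction.** The iterate entering the final block is bounded, and all subwords of that block have product $I+o(1)$. Toggling switch $(j,u)$ therefore changes $e$ by $r_ju+o(r_j)$, whatever the other toggles are.

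Suppose that $\|e\|\le r_j$. If $\|e\|>r_{j+1}$, toggle a switch $(j,u)$ with $u$ within $1/10$ of $-e/\|e\|$. The new displacement has norm at most $(\frac13+\frac1{10}+o(1))r_j\le r_{j+1}$. After the last scale, $\|e\|\le\beta^5e^{-\ell_n}$.

**Repeating the order.** By (15),
$$\|z^{K+1}-z^\circ\|\le e^{-\beta\mu n/2}\|z^K-z^\circ\|+\beta^5e^{-\ell_n}.$$
Since $1-e^{-\beta\mu n/2}=\Omega(\beta n)$, summing the geometric series proves (7). The failure probabilities total at most $e^{-n^{1/4}}$. □

## E PROOF OF COROLLARY 1

Take $\mathfrak h=\mathfrak p=\mathfrak k=\mathfrak g=\mathfrak{so}(3)$, $g=\exp$, $\beta=1/n$ and $Q=[-1,1]^3$. Lemma 5 supplies a dial of range $\beta^2n^{6/5}=n^{-4/5}$ and accuracy $\beta^5e^{-\ell_n}$. Give its letters positive signs and place it on the left. Give all other factors independent uniform signs, and let $P$ be their product in any fixed order.

With probability $1-o(1)$, all $\|\xi_i\|\le\ln n$. Write $e^{\varepsilon X}=\cosh X+\varepsilon\sinh X$. The partial products of $P$ are orthogonal. Each is therefore $I$, plus a martingale with increments $O(\beta\ln n)$, plus a drift of total size $O(n\beta^2\ln^2n)$. By Azuma's inequality, all are $I+O(n^{-1/3})$ with probability $1-o(1)$. With probability $1-o(1)$, every bin also has at least $n^{0.8}$ positively signed letters outside the dial.

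Write $[W^0]P=e^R$, so that $\|R\|=O(n^{-1/3})$. While $\|R\|\ge\beta$, flip a positively signed letter of $P$ from the bin of $R/(2\|R\|)$. During the first $n^{0.7}$ flips, all partial products remain $I+o(1)$. By (9), each flip changes $R$ by $-\beta R/\|R\|+o(\beta)$. After $O(n^{2/3})$ flips we have $\|R\|<\beta$.

Finally, set the dial to $-\operatorname{Ad}([W^0]^{-1})R$, which lies within its range. Lemma 3 gives $[W]P=I+O(\beta^5e^{-\ell_n})$, and (8) follows. □

## F FINITE PRECISION

The constructions use polynomially many matrix operations and component evaluations. Every tolerance, and the inverse of every amplification factor, is at least $\exp(-n^{o(1)})$. The value of each switch is recomputed from its letters, so rounding errors do not accumulate through the recursion. Working with $n$ bits therefore suffices.

The exposure argument in Appendix B needs exact membership decisions only for boxes of input coordinates. These boxes have dyadic corners with $O(\log n)$ digits, so membership is read from the input. Cell assignments may use rounded values of exposed quantities. This moves cell boundaries by a relative $o(1)$ and preserves every estimate. All other comparisons have slack far above the rounding error.

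When $z^\circ=z^*$, the contraction $z\mapsto z-(\mu/L^2)F(z)$ computes the required digits of the target in polynomial time.
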